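# Optimal rates for sums of maxima of minima of arbitrarily many linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression functions on $[0,1]^d$ are considered which are sums, of bounded total weight, of truncated maxima of minima of linear functions. No bound is placed on the number of linear functions in a minimum. Up to a constant factor, this class is the absolutely convex hull of the indicators of convex sets. Its $L_2$ entropy is shown to be of exact order $\epsilon^{-8/5}$ for $d=2$ and $\epsilon^{-2}$ for $d=3$, and the minimax rates are $n^{-5/9}$ and $n^{-1/2}$. In particular, no logarithmic factor occurs in the critical dimension three. For minima of a given number of linear functions, the dependence of the rate on this number is determined up to a logarithmic factor for all $d\ge2$. In the plane the rate $n^{-5/9}$ is attained by a boosting estimate.

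*Key words and phrases:* regression, boosting, convex hull, convex sets, metric entropy, minimax rate of convergence.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\mathbb R$. From the last $n$ pairs we wish to recover $m(x)=\mathbf E\{Y|X=x\}$. An estimate $m_n$ is judged by its $L_2$ error $\int|m_n-m|^2d\mathbf P_X$.

Bagirov, Clausen and Kohler (2009, 2010) build estimates from the class $\mathcal F_{r,s}$ of functions
$$x\mapsto\max_{k=1,\dots,r}\ \min_{l=1,\dots,s}\ (a_{k,l}\cdot x+b_{k,l}).$$
In the second paper they fit sums of truncated functions of this kind by a greedy algorithm of Barron et al. (2008). If $m$ is such a sum with bounded total weight, their Theorem 1 and Lemma 3 give an error bound of order $(rs\log(n)^3/n)^{1/2}$. Their simulations use $r=s\le5$.

The bound becomes void for large $s$. But a minimum of linear functions is concave however many of them it involves. We therefore ask what the size of the minima really costs, and what happens if it is not restricted at all.

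Passing to level sets turns this into a question about the convex hull of the indicators of convex sets. The indicators themselves have $L_2$ entropy of order $\epsilon^{-(d-1)}$ (Bronshtein (1976)), and a single one is estimated at the rate $n^{-2/(d+1)}$ (cf. Brunel (2013)). General results on convex hulls give the following.

- For $d\ge4$ the hull has entropy of the same order $\epsilon^{-(d-1)}$ (Carl, Kyrezi and Pajor (1999)).
- For $d=2$ the same paper gives only the upper bound $\epsilon^{-2}/\log(1/\epsilon)$.
- For $d=3$ the exponent is critical. Gao (2001) gives the upper bound $\epsilon^{-2}\log(1/\epsilon)^2$ and shows that it cannot be improved for general sets. Sudakov's inequality cannot remove the logarithm, because white noise is unbounded on the convex sets in $[0,1]^3$ (Dudley (1979)).

Likewise, bounds on the empirical process over convex sets, as used by Kur, Dagan and Rakhlin (2019) and Han (2021), lead to the rates $n^{-1/2}$ for $d=2$ and $n^{-1/2}\log n$ for $d=3$. At the other extreme, the hull of the half-spaces has entropy of order $\epsilon^{-2d/(d+1)}$ (Siegel and Xu (2024)).

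In this paper we settle $d=2$ and $d=3$, which to our knowledge were open. In the plane, taking sums slows the rate from $n^{-2/3}$ to exactly $n^{-5/9}$. In dimension three it costs only a constant factor. We also describe the transition from $s=1$ to $s=\infty$ in every dimension $d\ge2$, up to one logarithm.

The main step is the upper bound for $d=3$. We expand a convex surface into thin wedges, in the manner of Chandrasekaran et al. (2009). The weight near a wedge decays geometrically under refinement, and this property survives mixing because it is a linear inequality. We combine it with Maurey's random rounding (cf. Pisier (1981)) and with tree coding (cf. Cohen et al. (2001)). Trees adapted to the mixture were used at the critical exponent by Lifshits (2012), for summation and Volterra operators. Our lower bound follows the near-orthogonality approach of Siegel and Xu (2024), with caps scaled like the curvelets of Candès and Donoho (2004).

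Section 2 states the entropy bounds, Section 3 their statistical consequences, and Section 4 gives the proofs.

## 2 Covering numbers of sums of maxima of minima

Fix $d\ge2$ and $r\in\mathbb N$. Put $\mathcal F_{r,\infty}=\bigcup_s\mathcal F_{r,s}$ and $T_1z=\max\{-1,\min\{1,z\}\}$. For $s\in\mathbb N\cup\{\infty\}$, let $\mathcal S_s$ be the closure in $L_2([0,1]^d)$ of
$$\Big\{\sum_{k=1}^N\alpha_kT_1f_k\ :\ N\in\mathbb N,\ f_k\in\mathcal F_{r,s},\ \sum_k|\alpha_k|\le1\Big\}.$$
By Lemma 1 below, $\mathcal S_\infty$ contains all mixtures of quasi-concave functions with values in $[0,1]$.

**Definition 1** *For a subset $\mathcal C$ of a Hilbert space, $\mathcal N(\epsilon,\mathcal C)$ is the least number of closed balls of radius $\epsilon$ whose union contains $\mathcal C$.*

Set
$$H_s(\epsilon)=\begin{cases}\min\{(s/\epsilon^2)^{2/3},\ \epsilon^{-8/5}\},&d=2,\\[2pt] \min\{(s/\epsilon^2)^{d/(d+1)},\ s^{(d-3)/(d-1)}\epsilon^{-2},\ \epsilon^{-(d-1)}\},&d\ge3.\end{cases}$$
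For $s=\infty$ only the last entry of the minimum is kept.

**Theorem 1** *There are $c_1,c_2,\epsilon_0>0$, depending only on $d$ and $r$, such that for all $s\in\mathbb N\cup\{\infty\}$ and $0<\epsilon<\epsilon_0$,*
$$c_1H_s(\epsilon)\le\log\mathcal N(\epsilon,\mathcal S_s)\le c_2\min\{H_s(\epsilon)\log(1/\epsilon),\ H_\infty(\epsilon)\}.$$
*In particular, $\log\mathcal N(\epsilon,\mathcal S_\infty)$ is of exact order $\epsilon^{-8/5}$ for $d=2$ and $\epsilon^{-2}$ for $d=3$.*

## 3 Rates of convergence

Fix $c_3\ge1$ and $c_4>0$. Let $\mathcal P_s$ be the set of distributions of $(X,Y)$ for which $m\in\mathcal S_s$, $X$ has a density on $[0,1]^d$ bounded by $c_3$, and
$$\mathbf E\{\exp(c_4|Y-m(X)|^2)\,|\,X\}\le2\quad\text{a.s.}\tag{1}$$
Some condition on the design is needed for $s=\infty$, since convex sets shatter every finite subset of a sphere.

The solution $\epsilon^2$ of $H_s(\epsilon)=n\epsilon^2$ is
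$$R_s(n)=\begin{cases}\min\{s^{2/5}n^{-3/5},\ n^{-5/9}\},&d=2,\\[2pt] \min\Big\{s^{\frac d{2d+1}}n^{-\frac{d+1}{2d+1}},\ s^{\frac{d-3}{2d-2}}n^{-\frac12},\ n^{-\frac2{d+1}}\Big\},&d\ge3.\end{cases}$$

**Corollary 1** *There are $c_5,c_6>0$, independent of $n\ge2$ and $s\in\mathbb N\cup\{\infty\}$, such that*
$$c_5R_s(n)\le\inf_{m_n}\sup_{\mathcal P_s}\mathbf E\int|m_n-m|^2d\mathbf P_X\le c_6\min\{R_s(n)\log n,\ R_\infty(n)\}.$$

Thus further linear functions cost nothing in the rate once $s\ge n^{1/9}$ for $d=2$, and once $s\ge n^{1/6}$ for $d=3$.

The upper bound uses least squares over a cover. In the plane a boosting estimate can be used instead. Set $m_{n,1}=0$ and
$$m_{n,k+1}=\Big(1-\frac2{k+1}\Big)m_{n,k}+\frac2{k+1}\,g_k,\tag{2}$$
where $g_k$ maximizes $\sum_{i=1}^n(Y_i-m_{n,k}(X_i))g(X_i)$ over $g=\pm T_1f$, $f\in\mathcal F_{r,s}$. The maximum is attained, because the vectors $(g(X_i))_{i\le n}$ form a finite union of polytopes. The shrinkage in (2) is that of Bagirov, Clausen and Kohler (2010), but their least squares step is replaced by the step of Frank and Wolfe (1956).

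**Theorem 2** *Let $d=2$ and $m_n=m_{n,n}$. There is $c_7>0$, independent of $n\ge2$ and $s\in\mathbb N\cup\{\infty\}$, such that*
$$\sup_{\mathcal P_s}\mathbf E\int|m_n-m|^2d\mathbf P_X\le c_7\min\{s^{2/5}n^{-3/5}\sqrt{\log n},\ n^{-5/9}\}.$$

We do not know whether this estimate attains the exact rate for $d=3$.

## 4 Proofs

The letter $c$ denotes positive constants which depend at most on $d,r,c_3,c_4$ and may change from line to line. We identify sets with their indicators.

### 4.1 Reduction to convex sets

Let $\mathcal K_s$ consist of the intersections of $[0,1]^d$ with at most $s$ closed half-spaces, and let $\mathcal K_\infty$ consist of all closed convex subsets of $[0,1]^d$. Let $\mathcal A_s$ be the closed absolutely convex hull of $\mathcal K_s$ in $L_2$.

**Lemma 1** $\ \mathcal A_s\subseteq\mathcal S_s\subseteq2^{r+1}\mathcal A_{rs}$.

**Proof.** Let $K=\{\min_l\ell_l\ge0\}$ with nonzero affine functions $\ell_l$. Then $(1+T_1(L\min_l\ell_l))/2\to1_K$ a.e. as $L\to\infty$. Every convex set is an $L_2$ limit of polytopes. This gives the first inclusion.

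Conversely, $T_1f=-1+\int_{-1}^11_{\{f\ge z\}}dz$. For $f\in\mathcal F_{r,s}$ the set $\{f\ge z\}$ is a union of $r$ members of $\mathcal K_s$. By inclusion and exclusion it is a signed sum of $2^r-1$ members of $\mathcal K_{rs}$. □

### 4.2 Two operations at the critical exponent

We say that a subset $\mathcal C$ of a Hilbert space has *size* $\alpha$ if its elements have norm at most $\alpha$ and $\log\mathcal N(\epsilon,\mathcal C)\le\alpha^2/\epsilon^2$ for all $\epsilon>0$.

**Lemma 2** *a) If $\mathcal C_k$ has size $\alpha_k$ and $A=\sum_k\alpha_k^{2/3}<\infty$, then $\sum_k\mathcal C_k$ has size $A^{3/2}$.*

*b) If $\mathcal C_1,\dots,\mathcal C_M$ have size $\alpha$, then $\{\sum_iw_if_i: f_i\in\mathcal C_i,\ w_i\ge0,\ \sum_iw_i\le1\}$ has size $c\alpha\log(eM)$.*

**Proof.** a) Cover $\mathcal C_k$ with radius $\epsilon\alpha_k^{2/3}/A$ and add the centres. For all but finitely many $k$ the single centre $0$ suffices.

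b) Assume $\alpha=1$ and $\epsilon<1$. Put $L=\log(eM)$ and $N=4^J$, where $J\in\mathbb N$. Fix minimal $2^{-k}$-covers of the sets $\mathcal C_i$, with centre $0$ for $k=0$. Taking differences of successive approximations gives
$$\Big\|f_i-\sum_{k=1}^Jv_{ik}\Big\|\le2^{-J},\qquad\|v_{ik}\|\le3\cdot2^{-k},$$
where $v_{ik}$ belongs to a fixed set of at most $\exp(2\cdot4^k)$ vectors.

Round the numbers $Nw_i4^{-k}$ independently and without bias to neighbouring integers $z_{ik}$. We have
$$\sum_{i,k}\min\{4^k,Nw_i\}\le cN\sum_iw_i\log(e/w_i)\le cNL.$$
Hence $\tilde f=\sum_{i,k}z_{ik}4^kv_{ik}/N$ satisfies
$$\mathbf E\Big\|\tilde f-\sum_iw_if_i\Big\|^2\le\frac{cL}N,\qquad\mathbf E\sum_{i,k}\big(z_{ik}(k+L)+4^k1_{\{z_{ik}>0\}}\big)\le cNL.$$
By Markov's inequality some realization satisfies both bounds with $3c$ in place of $c$.

Describe $(z_{ik})$ by a list in which the pair $(i,k)$ occurs $z_{ik}$ times, at cost $k+L$ each. Since $\sum_{i,k}e^{-k-L}\le1/2$, there are at most $e^{cNL}$ lists of admissible total cost. Given the list, there are at most $e^{cNL}$ choices of the vectors which occur. Now take $N$ of order $L/\epsilon^2$. □

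### 4.3 Mixtures of convex surfaces

Let $Q_0=[0,1)^2$, and let $\mathcal U$ be the set of convex $1$-Lipschitz functions $u:\mathbb R^2\to\mathbb R$ with $|u(0)|\le1$. Put
$$\chi_{u,v}(y,w)=1_{\{w\le u(y)\}}-1_{\{w\le v(y)\}}\qquad(y\in Q_0,\ w\in\mathbb R).$$

**Lemma 3** *The convex hull of $\{\chi_{u,0}:u\in\mathcal U\}$ has size $c$ in $L_2(Q_0\times\mathbb R)$.*

**Proof.** *In the first step* we decompose $\chi_{u,0}$.

A square will mean a dyadic subsquare $Q$ of $Q_0$. It has level $j$ if its area is $|Q|=4^{-j}$. Its parent is $Q^+$, and $\|\cdot\|_Q$ is the supremum norm on $Q$. Consider the nested lattices
$$\mathcal L_j=\{y\mapsto2^{-j}a\cdot y+4^{-j}b\ :\ a\in\mathbb Z^2,\ b\in\mathbb Z\}.$$
For $Q$ of level $j$ fix a minimizer $\ell_Q^u\in\mathcal L_j$ of $\|u-\ell\|_Q$, and put $\kappa(u,Q)=\|u-\ell^u_Q\|_Q/|Q|$.

Let $B_Q$ be the disc of radius $R=2^{1-j}$ concentric with $Q$. Subtract from $u$ a supporting affine function at the centre, and call the result $v\ge0$. As $v$ is subharmonic, $\|v\|_Q$ is at most $c$ times the mean of $v$ over $\partial B_Q$. On $\partial B_Q$, convexity bounds $v$ by $R$ times its radial derivative. By Green's formula the mean is therefore at most $\Delta u(B_Q)/(2\pi)$, where $\Delta u$ is the Laplacian, a nonnegative measure. Every affine function is within $c|Q|$ of $\mathcal L_j$ on $Q$, so
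$$\kappa(u,Q)\le c+c\,\Delta u(B_Q)/|Q|.$$

The *order* of $(u,Q)$ is the least integer $q\ge0$ such that $\kappa(u,Q')\le2^q$ for all squares $Q'\supseteq Q$. Since $\Delta u([-3,3]^2)\le c$, the Hardy–Littlewood maximal inequality shows that for every $u$,
$$\text{the union of the squares of order }q\text{ has area at most }c2^{-q}.\tag{3}$$
Write $\theta=2^q$ and $\ell^u_{Q_0^+}=0$. If $(u,Q)$ has order at most $q$, then
$$\|\ell^u_Q-\ell^u_{Q^+}\|_Q\le5\theta|Q|.\tag{4}$$

Let $\varphi_{u,Q}=1_Q\,\chi_{\ell_Q^u,\ell^u_{Q^+}}$. Summed level by level, these wedges telescope to $\chi_{u,0}$ in $L_2$. Let $\Pi_l$ be the orthogonal projection onto the functions whose Fourier transform in $w$ is supported in $2^l\le|\lambda|<2^{l+1}$. For $q\ge0$ and $t\in\mathbb Z$ set
$$S_{q,t}u=\sum_{j\ge0}\ \sum_{Q\text{ of level }j\text{ and order }q}\Pi_{2j-q+t}\,\varphi_{u,Q},\qquad D=1+q+|t|.$$
By (4) the Fourier transform of such a wedge is bounded by $\min\{5\theta|Q|,2/|\lambda|\}$. Hence
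$$\|\Pi_{2j-q+t}\,\varphi_{u,Q}\|\le c\rho|Q|,\qquad\text{where }\rho^2=\theta2^{-|t|}.\tag{5}$$
By (3) the inner sum has norm at most $c\rho2^{-j}\theta^{-1/2}$, and it is empty unless $4^{-j}\le c/\theta$. The sum of these norms over $j$ is at most $c\rho/\theta\le c2^{-D/2}$. So we may rearrange, and
$$\chi_{u,0}=\sum_{q,t}S_{q,t}u,\qquad\|S_{q,t}u\|\le c2^{-D/2}.\tag{6}$$

By Lemma 2 a) it suffices to show that the convex hull of $S_{q,t}\mathcal U$ has size $cD^22^{-D/2}$. Fix $q$, $t$ and a finitely supported probability measure $\nu$ on $\mathcal U$. We will approximate $f=\int S_{q,t}u\,\nu(du)$.

*In the second step* we study how the weight of $\nu$ is distributed.

A *plate* is a pair $P=(Q,\ell)$ with $Q$ of level $j$ and $\ell\in\mathcal L_j$. Two plates with the same square are *neighbours* if $\|\ell-\ell'\|_Q\le A\theta|Q|$, where $A$ is a constant chosen below. In particular, every plate is its own neighbour. Put
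$$p(Q,\ell)=|Q|\cdot\nu\{u:(u,Q)\text{ has order}\le q,\ \ell_Q^u=\ell\},\qquad\mu(P)=\sum_{P'\text{ neighbour of }P}p(P').$$
We claim that there is a constant $k_0\ge1$ with the following property. If $(u,Q)$ has order at most $q$ and $Q'\supseteq Q$ lies $k\ge k_0$ levels above $Q$, then
$$\mu(Q',\ell^u_{Q'})\ge4^k\mu(Q,\ell^u_Q).\tag{7}$$

Indeed, let $v\in\mathcal U$ be counted on the right-hand side. Then $(v,Q')$ has order at most $q$. The norm of an affine function grows by at most $c2^h$ when we go up $h$ levels. So (4) gives
$$\|\ell^v_{Q'}-\ell^v_Q\|_{Q'}\le\sum_{h=1}^kc2^h\theta4^{-h}|Q'|\le c\theta|Q'|,$$
and the same holds for $u$. Consequently
$$\|\ell^v_{Q'}-\ell^u_{Q'}\|_{Q'}\le(2c+cA2^{-k})\theta|Q'|\le A\theta|Q'|$$
for $A=4c$ and $k_0$ large. Thus $v$ is counted on the left-hand side as well. Since $|Q'|=4^k|Q|$, (7) follows.

For $F\ge0$ we have
$$\sum_Pp(P)F(\mu(P))=\int\!\!\int_{Q_0}\ \sum_{Q\ni y,\ (u,Q)\text{ of order}\le q}F\big(\mu(Q,\ell^u_Q)\big)\,dy\,\nu(du).\tag{8}$$
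By (7), at most $k_0$ terms of the inner sum have their argument in any given interval $[\sigma,2\sigma]$, $\sigma>0$. Hence, for $K\ge2$,
$$\sum_{\mu(P)<\sigma}p(P)\mu(P)\le c\sigma,\qquad\sum_{\sigma\le\mu(P)\le K\sigma}p(P)\le c\log K.\tag{9}$$

We draw an *edge* $e$ from the plate $(Q^+,\ell^+)$ to the plate $P(e)=(Q,\ell)$ if $\|\ell-\ell^+\|_Q\le5\theta|Q|$. For $Q=Q_0$ the edge starts at an extra root vertex, and $\ell^+=0$. This graph does not depend on $\nu$. Its in-degrees, its out-degrees and the numbers of neighbours are at most $Z=c\theta^3\ge2$.

Let $n(\sigma)$ be the number of plates with $p(P)\ge\sigma$. By (9), at most $cD/\sigma$ of them have $\mu(P)\le2Z^2\sigma$. Each of the others has a neighbour $P'$ with $p(P')\ge2Z\sigma$. Therefore
$$n(\sigma)\le cD/\sigma+Z\,n(2Z\sigma).$$
Since $n(\sigma)=0$ for $\sigma>1$, iteration gives $n(\sigma)\le2cD/\sigma$. It follows that
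$$\#\{e:\mu(P(e))\ge\sigma\}\le Z^2n(\sigma/Z)\le cDZ^3/\sigma.\tag{10}$$

*In the third step* we expand $f$ along the edges. For an edge $e$ as above, with $Q$ of level $j$, put
$$\psi_e=|Q|^{-1}\Pi_{2j-q+t}(1_Q\chi_{\ell,\ell^+}),$$
$$x_e=|Q|\cdot\nu\{u:(u,Q)\text{ has order }q,\ \ell^u_Q=\ell,\ \ell^u_{Q^+}=\ell^+\}.$$
Then $f=\sum_ex_e\psi_e$ and $0\le x_e\le p(P(e))\le\mu(P(e))$. As in (5), $\|\psi_e\|\le c\rho$. We show that
$$\Big\|\sum_ez_e\psi_e\Big\|^2\le2^{cD}\sum_ez_e^2\quad\text{for all real }z_e.\tag{11}$$

Functions $\psi_e$ belonging to different squares are orthogonal, so we may fix $Q$. On the relevant frequency band, the Fourier transform of the sum has modulus
$$\frac1{|Q||\lambda|}\Big|\sum_{a,b}\gamma_{a,b}\exp\big(-i\lambda(2^{-j}a\cdot y+4^{-j}b)\big)\Big|,\qquad\sum_{a,b}\gamma_{a,b}^2\le cZ\sum_ez_e^2.$$
Substitute $y'=2^jy$ and $\lambda'=4^{-j}\lambda$. The Jacobian is one, $y'$ ranges over a unit square, and $2^{-D}\le|\lambda'|\le2^D$. The prefactor is at most $2^D$.

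For fixed $\lambda'$ the sum is a Fourier series in $y'$ of period $2\pi/|\lambda'|$. Its coefficients are Fourier series in $\lambda'$ of period $2\pi$. Covering the two ranges by periods and applying Parseval's identity twice gives (11).

*In the fourth step* we round the coefficients. Let $N\ge1$, $\tau=D/(\theta N)$ and $\Gamma=2^{c_8D}$, with a large constant $c_8$. Call an edge *light* if $\mu(P(e))<\tau/\Gamma$, *heavy* if $\mu(P(e))\ge\Gamma\tau$, and *medium* otherwise.

If $c_8$ is large enough, (9) and (11) give
$$\Big\|\sum_{\rm light}x_e\psi_e\Big\|^2\le2^{cD}\tau/\Gamma\le2^{-|t|}\tau\le\rho^2\tau^2N.$$
Also, by (10), there are at most $N$ heavy edges, and
$$\sum_{\rm heavy}\log(1+x_e/\tau)\le\sum_{k\ge0}\frac{cDZ^3}{2^k\Gamma\tau}\log(1+2^{k+1}\Gamma)\le N.$$
For the medium edges, write $\sum x_e$ as in (8), with squares of order exactly $q$. By (7) the integrand is at most $c\log\Gamma$. By (3) it vanishes, for each $u$, outside a set of area $c/\theta$. Hence
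$$\sum_{\rm medium}x_e/\tau\le cD/(\theta\tau)=cN.$$

Set $z_e=0$ on the light edges. On the finitely many others, round $x_e/\tau$ independently and without bias to a neighbouring integer $z_e$. The variance of $z_e$ is at most $\min\{1,x_e/\tau\}$. By the inequalities of Jensen and Markov, some realization satisfies
$$\Big\|f-\tau\sum_ez_e\psi_e\Big\|^2\le c\rho^2\tau^2N\le\frac{cD^22^{-D}}N,\qquad\sum_e\log(1+z_e)\le cN.\tag{12}$$

*In the fifth step* we count the possible vectors $(z_e)$.

At most $cN$ edges have $z_e>0$. Such an edge has $x_e>0$. It is therefore the last edge of a path from the root through plates $(Q,\ell^u_Q)$ of order at most $q$, for some $u$. It is not light, so by (7) all but the last $cD$ edges of this path are heavy. The union of these paths thus has at most $cDN$ edges.

A depth-first search describes a union of paths from the root with $k$ edges by $k$ forward and $k$ backward moves. So there are at most $(4Z)^k$ such unions. On each of them, the number of vectors obeying the second bound in (12) is at most
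$$e^{2cN}\Big(\sum_{z\ge0}(1+z)^{-2}\Big)^k\le e^{2cN}2^k.$$
Altogether there are at most $\exp(cD^2N)$ vectors, whatever $\nu$ is.

Together with (12), this bounds the $\epsilon$-entropy of the convex hull of $S_{q,t}\mathcal U$ by $cD^42^{-D}/\epsilon^2$ for $\epsilon\le cD2^{-D/2}$. For larger $\epsilon$ one ball suffices by (6). □

### 4.4 A hypercube of caps

**Lemma 4** *Let $0<\epsilon\le1$ and $s\in\mathbb N\cup\{\infty\}$. There are an integer $N$ of order $H_s(\epsilon)$ and functions $f_\omega\in\mathcal A_s$, $\omega\in\{0,1\}^N$, such that*
$$\|f_\omega-f_{\omega'}\|^2\ge c_9\frac{\epsilon^2}N\,\#\{i:\omega_i\ne\omega_i'\}.$$
*If $\omega$ and $\omega'$ differ in one coordinate, then $\|f_\omega-f_{\omega'}\|^2\le c_{10}\epsilon^2/N$. All constants depend only on $d$.*

**Proof.** After an affine change of variables we may work with $(y,w)\in[0,1]^{d-1}\times[-30d,30d]$. Let $k\in\mathbb N$, $J=k^{d-1}$ and $0<\delta\le k^{-2}$. Divide $[0,1]^{d-1}$ into $J$ cubes $Q$ of side $1/k$, with centres $y_Q$.

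Let $u_0$ be the function which agrees with $-2|y|^2$ at the grid points and is affine on each $Q$. Put $\Lambda_Q(y)=(1-2k\|y-y_Q\|_\infty)_+$. If $k=1$, put $\Lambda_Q=1$ instead.

For any $\omega_Q\in\{0,1\}$ the function $u_0+\delta\sum_Q\omega_Q\Lambda_Q$ is concave. Indeed, it is concave on each cube, and across a common face its slope changes by at most $-4/k+4k\delta\le0$. It has at most $2dJ$ linear pieces, and only one if $k=1$.

Let $\mathcal L$ be the set of functions $\ell(y)=8\pi\delta(k\,a\cdot y+b)$ with integers $0\le a_1,\dots,a_{d-1}\le1/(k\delta)$ and $0\le b\le1/\delta$. It has at least $\delta^{-d}/J$ elements. Let $\varphi_{Q,\ell}$ be the indicator of the cap
$$\{(y,w):y\in Q,\ 0<w-u_0(y)-\ell(y)\le\delta\Lambda_Q(y)\}.$$
Then $\|\varphi_{Q,\ell}\|^2\le\delta/J$. We claim that
$$\Big\|\sum_{Q,\ell}z_{Q,\ell}\varphi_{Q,\ell}\Big\|^2\ge c\,\frac\delta J\sum_{Q,\ell}z_{Q,\ell}^2.\tag{13}$$

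For $y\in Q$, the Fourier transform in $w$ of the sum has modulus
$$\Big|\int_0^{\delta\Lambda_Q(y)}e^{-i\lambda w}dw\Big|\cdot\Big|\sum_\ell z_{Q,\ell}e^{-i\lambda\ell(y)}\Big|.$$
Restrict $y$ to the concentric cube of side $1/(2k)$, and $\lambda$ to $[1/(2\delta),1/\delta]$. There the first factor is at least $\delta/4$. The second sum has period at most $1/(2k)$ in each coordinate of $y$. Its Fourier coefficients are Fourier series in $\lambda$ of period $1/(4\delta)$. Two applications of Parseval's identity give (13).

Suppose now that $k\le1/\epsilon$, and that $k=1$ or $2dJ\le s$. Choose
$$\delta=\min\{k^{-2},(\epsilon^2/J)^{1/(d+1)}\},\qquad M=\lfloor\delta/\epsilon^2\rfloor.$$
Then $1\le M\le\delta^{-d}/J$. Select $M$ elements $\ell$ of $\mathcal L$ and set
$$f_\omega=\frac1{2M}\sum_\ell\sum_Q\omega_{Q,\ell}\,\varphi_{Q,\ell},\qquad N=MJ.$$
Each inner sum is a difference of two members of $\mathcal K_s$, so $f_\omega\in\mathcal A_s$. Since $\delta/(JM^2)$ is of order $\epsilon^2/N$, the two distance bounds hold.

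Finally, $N$ is of order
$$J\delta/\epsilon^2=\min\{J^{(d-3)/(d-1)}\epsilon^{-2},\ (J/\epsilon^2)^{d/(d+1)}\}.$$
This is of order $H_s(\epsilon)$ if we take $J$ of order $\min\{s,\epsilon^{-2/5}\}$ for $d=2$, and of order $\min\{s,\epsilon^{-(d-1)}\}$ for $d\ge3$. □

### 4.5 Proof of Theorem 1

Constant factors in $s$ and $\epsilon$ change $H_s(\epsilon)$ only by constant factors. By Lemma 1 we may therefore consider $\mathcal A_s$. The lower bound follows from Lemma 4 and the Varshamov–Gilbert bound (Lemma 2.9 in Tsybakov (2009)).

*In the first step* we prove the upper bound for $s=\infty$ and $d=3$.

Let $B$ be the unit ball, and let $\mathcal C$ be the convex hull of the indicators of convex bodies $K$ with $B\subseteq K\subseteq12B$. Divide $\mathbb R^3$ into 24 cones congruent to $\{(y,1)/w:y\in Q_0,\ w>0\}$. On this cone the volume element is $w^{-4}dy\,dw$.

If $u(y)$ is the Minkowski functional of $K$ at $(y,1)$, then $u\in\mathcal U$ and $u\ge1/12$. Thus $1_K=0$ for $w<1/12$, and $1_K=1-\chi_{u,0}$ a.e. for $w\ge1/12$. By Lemmas 3 and 2 a), $\mathcal C$ has size $c$.

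Let $K\in\mathcal K_\infty$ have volume in $(2^{-k-1},2^{-k}]$. By John's theorem there is an affine map $U$ with $U(B)\subseteq K\subseteq U(3B)$. Its coefficients are bounded, and the inverse of its linear part has norm at most $c2^k$. Round the coefficients of $x\mapsto U(x/2)$ to a grid whose mesh is a small constant times $2^{-k}$. This gives an affine map $V$ with
$$V(B)\subseteq K\subseteq V(12B),\qquad|\det V|\le2^{-k}.$$
At most $2^{c(k+1)}$ maps $V$ arise, and each set $\{f\circ V^{-1}:f\in\mathcal C\}$ has size $c2^{-k/2}$.

By Lemma 2 b), the convex hull $\mathcal C_k$ of $0$ and all such $K$ has size $c(k+1)2^{-k/2}$. Since $\mathcal A_\infty$ lies in the closure of $\sum_k(\mathcal C_k-\mathcal C_k)$, Lemma 2 a) gives $\log\mathcal N(\epsilon,\mathcal A_\infty)\le c\epsilon^{-2}$.

*In the second step* we collect two standard bounds. For $0<z\le1$, the $L_2$ bracketing numbers satisfy
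$$\log\mathcal N_{[\,]}(z,\mathcal K_s)\le c\min\{z^{-(d-1)},\ s\log(es/z)\}.\tag{14}$$
The first bound is Bronshtein's (Corollary 2.7.9 in van der Vaart and Wellner (1996)). For the second, bracket each half-space up to volume $z^2/s$.

Next, let the elements of $\mathcal G$ have norm at most $\rho$. The inequalities of Sudakov and Dudley (Theorems 3.18 and 11.17 in Ledoux and Talagrand (1991)) give
$$\log\mathcal N(\epsilon,\operatorname{absconv}\mathcal G)\le\frac c{\epsilon^2}\Big(\int_0^\rho\sqrt{1+\log\mathcal N(z,\mathcal G)}\,dz\Big)^2.\tag{15}$$
For $d\ge4$, applying (15) to an $\epsilon$-net of $\mathcal K_\infty$ recovers the known bound $c\epsilon^{-(d-1)}$.

*In the third step* we treat $s=\infty$ and $d=2$. Let $\Pi$ be the orthogonal projection onto the functions which are constant on the cubes of a grid of side $\delta$, where $1/\delta\in\mathbb N$. The boundary of a convex set meets at most $c\delta^{1-d}$ cubes. So, in every dimension,
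$$\|1_K-\Pi1_K\|^2\le c\delta.\tag{16}$$
For $d=2$, (14)–(16) yield
$$\log\mathcal N(\epsilon/2,(I-\Pi)\mathcal A_\infty)\le c\delta^{1/2}/\epsilon^2.$$
The image under $\Pi$ of a ball of radius $2\epsilon$ is covered by $9^{1/\delta^2}$ balls of radius $\epsilon/2$. With $\delta$ of order $\epsilon^{4/5}$ we obtain
$$\log\mathcal N(\epsilon,\mathcal A_\infty)\le\log\mathcal N(2\epsilon,\mathcal A_\infty)+c\epsilon^{-8/5}.$$
Iteration gives the bound $c\epsilon^{-8/5}$.

*In the fourth step* we treat finite $s$. Since $\mathcal A_s\subseteq\mathcal A_\infty$, and $H_s=H_\infty$ for $s\ge\epsilon^{-(d-1)}$, we may assume $s<\epsilon^{-(d-1)}$. By (14)–(16),
$$\log\mathcal N(\epsilon,\mathcal A_s)\le c\delta^{-d}\log(1/\epsilon)+cs\delta\log(es/\delta)/\epsilon^2.$$
With $\delta$ of order $(\epsilon^2/s)^{1/(d+1)}$, this is at most $c(s/\epsilon^2)^{d/(d+1)}\log(1/\epsilon)$.

For $d\ge4$ we also apply (15) to $\mathcal K_s$ and split the integral at $z=s^{-1/(d-1)}$. This gives the remaining bound $cs^{(d-3)/(d-1)}\epsilon^{-2}\log(es)$. □

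### 4.6 Proof of Corollary 1

Let $\epsilon^2=R_s(n)$, so that $H_s(\epsilon)=n\epsilon^2$.

For the lower bound take $X$ uniform, independent normal errors satisfying (1), and $m=f_\omega$ from Lemma 4. For adjacent $\omega$, the Kullback–Leibler divergence of the samples is at most $cn\epsilon^2/N\le c$. Given an estimate, let $f_{\hat\omega}$ be a nearest element of the hypercube. By Assouad's lemma (Theorem 2.12 in Tsybakov (2009)), there is an $\omega$ for which the expected number of wrong coordinates of $\hat\omega$ is at least $cN$. For this $\omega$ the expected $L_2$ error is at least $c\epsilon^2$.

For the upper bound let $\mathcal G$ be the set of centres of a minimal $\epsilon$-cover of $\mathcal S_s$, truncated at $\pm1$. Let $m_n$ be the least squares estimate over $\mathcal G$. Put
$$U_f=|f(X)-Y|^2-|m(X)-Y|^2,\qquad\mathbf EU_f=\int|f-m|^2d\mathbf P_X.$$
By (1) and Taylor's formula there is a constant $\lambda>0$ such that $\mathbf Ee^{-\lambda U_f}\le e^{-\lambda\mathbf EU_f/2}$ for all $f\in\mathcal G$. If $\bar U_f$ is the sample mean, Jensen's inequality gives
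$$\mathbf E\max_{f\in\mathcal G}\big(\tfrac12\mathbf EU_f-\bar U_f\big)\le\frac{\log|\mathcal G|}{\lambda n}.$$
As $m_n$ minimizes $\bar U_f$, its expected $L_2$ error is at most $2c_3\epsilon^2+2\log|\mathcal G|/(\lambda n)$. Theorem 1 and the inclusion $\mathcal P_s\subseteq\mathcal P_\infty$ give the assertion. □

### 4.7 Proof of Theorem 2

Here $\|\cdot\|$ is the norm of $L_2(\mathbf P_X)$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ are the empirical norm and inner product. The function $m$ is a bounded a.e. limit of finite sums. So the inequalities below, which hold for finite sums, hold a.s. for $m$.

Put $a_k=\|Y-m_{n,k}\|_n^2-\|Y-m\|_n^2$. By the choice of $g_k$,
$$2\langle Y-m_{n,k},g_k-m_{n,k}\rangle_n\ge2\langle Y-m_{n,k},m-m_{n,k}\rangle_n\ge a_k.$$
Hence
$$a_{k+1}\le\Big(1-\frac2{k+1}\Big)a_k+\frac{16}{(k+1)^2},$$
and by induction $a_k\le16/k$ for $k\ge2$. With $h=m_n-m$ and $\xi=Y-m(X)$, this means
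$$\|h\|_n^2\le2\langle\xi,h\rangle_n+16/n.\tag{17}$$

Let $\Pi$ be conditional expectation under $\mathbf P_X$, given the grid of side $\delta$. For $\zeta\in\{1,\xi\}$ define
$$Z_\zeta(f)=\langle\zeta,f\rangle_n-\mathbf E\{\zeta f(X)\},$$
$$V_\zeta=\sup_{\|f\|\le1}|Z_\zeta(\Pi f)|,\qquad W_\zeta=\sup_{K\in\mathcal K_{2rs}}|Z_\zeta(1_K-\Pi1_K)|.$$
The product of two members of $\mathcal K_{rs}$ lies in $\mathcal K_{2rs}$. By the proof of Lemma 1, both $h$ and $h^2$ are thus signed mixtures of members of $\mathcal K_{2rs}$, of total weight at most $c$. Moreover $\|h^2\|\le2\|h\|$. So (17) gives
$$\|h\|^2\le2Z_\xi(h)-Z_1(h^2)+\frac{16}n\le2(V_\xi+V_1)\|h\|+c(W_\xi+W_1)+\frac{16}n.$$
Expansion in an orthonormal basis of the range of $\Pi$ shows that $\mathbf EV_\zeta^2\le c/(n\delta^2)$. Therefore
$$\mathbf E\|h\|^2\le\frac c{n\delta^2}+c\,\mathbf E(W_\xi+W_1).\tag{18}$$

We bound the last term by Lemma 3.4.3 in van der Vaart and Wellner (1996). It concerns a class of functions $g$ whose Bernstein norms $(2\mathbf E\{e^{|g|}-1-|g|\})^{1/2}$ are at most $\rho$. It bounds the expected maximal deviation of the sample means by
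$$c\Big(\frac I{\sqrt n}+\frac{I^2}{n\rho^2}\Big),\qquad I=\int_0^\rho\sqrt{1+\log\mathcal N_{[\,]}(z)}\,dz,$$
where brackets are measured in the same norm.

By (1), the Bernstein norm of $\zeta f(X)$ is at most $c\|f\|$ whenever $|f|\le2$. A bracket $[L,U]$ for $1_K$ with values in $[0,1]$ yields the bracket $[L-\Pi U,\,U-\Pi L]$ for $1_K-\Pi1_K$. Multiplying by $\zeta$, and exchanging the endpoints where $\zeta<0$, gives brackets for our class. Since $X$ has a bounded density, (14) and (16) hold under $\mathbf P_X$. We may thus take
$$\rho^2=c\delta,\qquad I^2\le c\min\{\delta^{1/2},\ s\delta\log(es/\delta)\}.$$
Now (18) becomes
$$\mathbf E\|h\|^2\le\frac c{n\delta^2}+\frac c{\sqrt n}\min\Big\{\delta^{1/4},\ \sqrt{s\delta\log(es/\delta)}\Big\}.$$
The choice of $\delta$ of order $n^{-2/9}$ gives $cn^{-5/9}$, which proves the assertion for $s>n^{1/9}$. For $s\le n^{1/9}$, the choice of $\delta$ of order $(ns)^{-1/5}$ gives the other bound. □
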